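# Alternating Projections between a Subspace and a Finite Union of Subspaces Converge Strongly

Claude

*Autonomous unpublished manuscript*

**Abstract:** By von Neumann's theorem, alternating projections between two closed linear subspaces of a Hilbert space converge in norm. We prove that this remains true when one of the subspaces is replaced by a finite union of closed linear subspaces. No compactness, uniform convexity or angle condition is needed, although products of projections onto three subspaces can diverge when taken in a general order. More generally, when one set is a polyhedron, of any dimension and codimension, and the other is a finite union of such polyhedra, the iterates in the first set converge strongly if and only if they are bounded. For a union of $k$ linear subspaces we give a dimension-free estimate whose dependence on $k$ is optimal up to a logarithmic factor. Strong convergence can fail for a countable union of lines. We apply the results to parallel projections with constant weights and to the projected Landweber method.

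**Keywords:** alternating projections; nonconvex sets; unions of subspaces; von Neumann's theorem; strong convergence

## 1. Introduction

### 1.1. Background and Goal of the Paper

Von Neumann [1] proved that alternating projections between two closed subspaces of a Hilbert space converge strongly. The same holds for two closed affine subspaces whose distance is attained; see [2]. These theorems require no regularity of the intersection, which makes them applicable to ill-posed problems. They do not extend to all closed convex sets, as Hundal [3] showed.

Many nonconvex constraints are unions of convex sets. Chrétien and Bondon call such sets expandable into convex sets. They studied projection methods for them under bounded compactness in [4]. In [5] they obtained strong convergence without compactness, assuming that the pieces are uniformly convex and that the active pieces have common points forming a sequence of finite length. These hypotheses exclude the basic nonconvex model of sampling theory, a finite union of infinite-dimensional subspaces. Other convergence results for nonconvex sets are finite-dimensional [6–8] or rely on a bi-Lipschitz condition on the measurements [9].

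For a union of subspaces, the iterates are products of finitely many orthogonal projections, in an order chosen by the algorithm. Such products converge weakly [10]. However, Paszkiewicz [11] showed that they may diverge in norm, and Kopecká and Müller [12] showed that three subspaces suffice. Norm convergence is known when the order is quasi-periodic [13], when the *farthest* subspace is always chosen [14,15], and under regularity or finite codimension assumptions [16,17]. Projecting onto a union selects the *nearest* piece, and a piece may be ignored for arbitrarily long periods.

Our goal is to show that the nearest piece rule is enough to restore von Neumann's conclusion.

### 1.2. Preliminaries on Projections and Polyhedra

Throughout, $\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and distance $d$. The cardinality of $I$ is written $\#I$, and $c$ denotes absolute constants.

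Let $C$ be a nonempty closed convex set. We use the following standard facts [18]. The projection $P_C$ satisfies

$$\langle x-P_Cx,\ z-P_Cx\rangle\le0\qquad(z\in C),\tag{1}$$

$$|P_Cx-P_Cz|^2+|(x-P_Cx)-(z-P_Cz)|^2\le|x-z|^2 .\tag{2}$$

The function $f=\frac12d(\cdot,C)^2$ is convex, $\nabla f=\mathrm{Id}-P_C$, and

$$\tfrac12|\nabla f(z)-\nabla f(x)|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\tfrac12|z-x|^2 .\tag{3}$$

**Definition 1.** A *polyhedron* is a nonempty intersection of a closed affine subspace of $\mathcal H$ with finitely many closed half-spaces.

The affine subspace may have infinite dimension and infinite codimension. In particular, every closed subspace is a polyhedron.

**Remark 1.** Turning some of the defining inequalities of a polyhedron $C$ into equalities, and deleting the others, gives finitely many closed affine subspaces. We call them the *flats* of $C$. For every $x$ there is a flat $F$ with $P_Cx=P_Fx$. Indeed, if $F$ is defined by the constraints active at $P_Cx$, then a neighborhood of $P_Cx$ in $F$ lies in $C$.

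**Definition 2.** A closed convex set $C$ is *uniformly convex* if there is a nondecreasing function $b:(0,\infty)\to(0,\infty)$ such that, for all distinct $x,y\in C$, the ball of center $(x+y)/2$ and radius $b(|x-y|)$ lies in $C$. It is *boundedly compact* if its closed bounded subsets are compact.

### 1.3. The Projection Algorithm

Let $A,C_1,\dots,C_k$ be nonempty closed convex sets, and let $S=C_1\cup\dots\cup C_k$. We call the $C_i$ the *pieces* of $S$.

**Definition 3.** (Method of Alternating Projections) Given $x_0\in A$, choose for each $n\in\mathbb N$ any index $i(n)$ such that $d(x_n,C_{i(n)})=d(x_n,S)$, and set

$$y_n=P_{C_{i(n)}}x_n,\qquad x_{n+1}=P_Ay_n .$$

An index $i$ is *recurrent* if $i(n)=i$ for infinitely many $n$.

Thus $y_n$ is an arbitrary nearest point to $x_n$ in $S$. We write

$$v_n=x_n-x_{n+1},\qquad d_n=d(x_n,S),\qquad f_i=\tfrac12d(\cdot,C_i)^2 .$$

### 1.4. Contributions

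The main result is Theorem 1. If $A$ and the pieces are polyhedra, then three properties are equivalent: $(x_n)$ converges strongly, $(x_n)$ is bounded, and the distance from $A$ to each recurrent piece is attained. In particular, if every piece meets $A$, then $(x_n)$ converges strongly to a point of $A\cap S$ from every starting point. The pieces need not have a common point.

For linear subspaces, Theorem 2 gives

$$|x_m-x_n|^2\le c\,k\log^4(2k)\,\big(|x_m|^2-|x_n|^2\big)\qquad(m\le n).$$

An inequality of this form is due to Sakai [13] for quasi-periodic products. Under the equivalent conditions of Theorem 1, the series $\sum v_n$ even converges unconditionally, as Badea and Seifert [19] proved for cyclic projections onto subspaces. For bounded sequences, Theorem 3 allows polyhedral pieces to be mixed with the uniformly convex and boundedly compact pieces of [4,5]. Theorem 4 shows that the factor $k$ above is necessary and that strong convergence can fail for countably many pieces.

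The proof has two steps. The first, which we believe to be new, shows that the nearest piece rule prevents zigzagging: the trajectory is close to a polygonal line with few vertices. This holds for arbitrary convex pieces. The second step is an almost orthogonality argument of Littlewood–Paley type. It shows that the steps of a given type, taken around time $2^j$, lie essentially in the spectral band $2^{-j}$ of an operator attached to that type.

## 2. The Geometry of the Trajectory

In this section, $A$ and the pieces are arbitrary nonempty closed convex sets.

### 2.1. Energy Dissipation

Put $\xi_n=y_n-P_{C_{i(n)}}x_{n+1}$. By (2), $|\xi_n|\le|v_n|$. Part (ii) below is a known property of projected gradient steps [20], and a discrete form of De Giorgi's energy dissipation inequality [21]. Its exact constants are essential for us.

**Lemma 1.** *The following statements hold.*

*(i) If $i=i(n)$ and $z\in A$, then $f_i(z)\ge f_i(x_{n+1})+\langle\xi_n,z-x_{n+1}\rangle$.*

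*(ii) $|v_n|^2+|\xi_n|^2\le d_n^2-d_{n+1}^2$. In particular, $(d_n)$ is nonincreasing, $v_n\to0$ and $\xi_n\to0$.*

*(iii) If $s<t$ and $i(s)=i(t)$, then*

$$\sum_{s<n\le t}\big(|v_n|^2+|\xi_n|^2\big)\le2|\xi_s|\,\Big|\sum_{s<n\le t}v_n\Big| .$$

**Proof.** Let $i=i(n)$. Since $\xi_n=\nabla f_i(x_{n+1})+(y_n-x_{n+1})$, inequalities (1) and (3) give, for $z\in A$,

$$f_i(z)\ge f_i(x_{n+1})+\langle\xi_n,z-x_{n+1}\rangle+\tfrac12|\nabla f_i(z)-\nabla f_i(x_{n+1})|^2 .$$

This proves (i). For $z=x_n$, the difference of the gradients is $v_n-\xi_n$. Writing $e_n=d(x_{n+1},C_{i(n)})$, we obtain

$$|v_n|^2+|\xi_n|^2\le d_n^2-e_n^2 .$$

The nearest piece rule gives $d_{n+1}\le e_n$, and (ii) follows. For the same reason, the left-hand side of (iii) is at most $e_s^2-e_t^2$. With $i=i(s)=i(t)$, part (i) gives

$$e_s^2-e_t^2=2f_i(x_{s+1})-2f_i(x_{t+1})\le2\langle\xi_s,x_{s+1}-x_{t+1}\rangle .$$

This proves (iii). $\square$

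### 2.2. The Straightening Lemma

For a nonempty finite interval $J$ of integers, let

$$v_J=\frac1{\#J}\sum_{n\in J}v_n,\qquad D(J)=\sum_{n\in J}|v_n-v_J| .$$

Let $\rho=\sqrt2-\frac12$, so that $\rho<1$.

**Lemma 2.** *For every $q\in\mathbb N$, every nonempty finite interval $I\subset\mathbb N$ has a partition into at most $(3k+1)^q$ intervals $J$ such that*

$$\sum_JD(J)\le\rho^q\Big(2\,\#I\sum_{n\in I}|v_n|^2\Big)^{1/2}.$$

**Proof.** Define

$$X(J)=\sum_{n\in J}|v_n-v_J|^2+\sum_{n\in J}\Big(|\xi_n|^2-\min_{m\in J}|\xi_m|^2\Big),\qquad\Phi(J)=\big(\#J\cdot X(J)\big)^{1/2}.$$

We have $D(J)\le\Phi(J)$ and $X(I)\le2\sum_{n\in I}|v_n|^2$. By iteration, it suffices to partition an arbitrary interval $I$ into at most $3k+1$ intervals with $\sum_J\Phi(J)\le\rho\,\Phi(I)$. We may assume $X(I)>0$.

Let $a=\min_{n\in I}|\xi_n|^2$ and $h=X(I)/(4\,\#I)$. Call $n\in I$ *low* if $|\xi_n|^2\le a+h$. Let $s_1$ be the first low index, and let $t_1$ be the last index in $I$ with $i(t_1)=i(s_1)$. Let $s_2$ be the first low index after $t_1$, define $t_2$ in the same way, and continue as long as possible. The indices $i(s_1),i(s_2),\dots$ are distinct, so there are at most $k$ rounds.

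This partitions $I$ into the singletons $\{s_p\}$, the intervals $(s_p,t_p]$, and at most $k+1$ *gaps* containing no low index. Empty intervals are omitted. Let $u\,\#I$ be the total cardinality of the gaps.

For $J=(s_p,t_p]$, Lemma 1(iii) gives

$$\sum_{n\in J}\big(|v_n|^2+|\xi_n|^2\big)\le2\,\#J\,|\xi_{s_p}|\,|v_J|\le\#J\,\big(a+h+|v_J|^2\big).$$

Hence $X(J)\le h\,\#J$. This also holds for singletons, where $X=0$. These two kinds of intervals therefore contribute at most $(1-u)\,\#I\sqrt h=\frac{1-u}2\Phi(I)$ to $\sum_J\Phi(J)$.

On a gap $J$, the minimum of $|\xi_n|^2$ is at least $a+h$, and $\sum_{n\in J}|v_n-v_J|^2\le\sum_{n\in J}|v_n-v_I|^2$. The sum of $X(J)$ over the gaps is thus at most $X(I)-hu\,\#I=(1-u/4)X(I)$. By the Cauchy–Schwarz inequality, the gaps contribute at most $\sqrt{u(1-u/4)}\,\Phi(I)$.

Finally, with $w=1-u/2$,

$$\frac{1-u}2+\sqrt{u(1-u/4)}=w+\sqrt{1-w^2}-\frac12\le\rho .\qquad\square$$

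## 3. A Strong Convergence Result

We first turn Lemma 2 into an estimate for arbitrary sums of steps.

**Lemma 3.** *Let $E_1,\dots,E_K$ be disjoint subsets of $\mathbb N$. Let $B_1,\dots,B_K$ be self-adjoint operators with $0\le B_\kappa\le\mathrm{Id}$, and let $(r_n)$ be nonnegative numbers. Assume that, for all $\kappa$, all $s,t\in E_\kappa$ and all $z\in\mathcal H$,*

$$|B_\kappa^{1/2}(x_{s+1}-x_{t+1})|\le r_s+r_t,\tag{4}$$

$$|\langle v_t,z\rangle|\le r_t\,|B_\kappa^{1/2}z| .\tag{5}$$

*Then, for every $N$ and every $E\subset(E_1\cup\dots\cup E_K)\cap[0,N)$,*

$$\Big|\sum_{n\in E}v_n\Big|^2\le c\,K\log^2(2K)\log^2(2k)\sum_{n<N}\big((n+1)|v_n|^2+r_n^2\big).$$

**Proof.** For $j\ge0$, let

$$I_j=\{n<N:2^j\le n+1<2^{j+1}\},\qquad\varepsilon_j^2=\sum_{n\in I_j}\big((n+1)|v_n|^2+r_n^2\big).$$

Since $\#I_j\le2^j$, we have

$$\sum_{n\in I_j}|v_n|^2\le2^{-j}\varepsilon_j^2,\qquad\sum_{n\in I_j}|v_n|\le\varepsilon_j,\qquad\sum_{n\in I_j}r_n\le2^{j/2}\varepsilon_j .\tag{6}$$

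Let $Q_{\kappa,m}$ be the spectral projection of $B_\kappa$ for the interval $(2^{-m-1},2^{-m}]$. It vanishes for $m<0$. If $n\in E_\kappa$, then $v_n$ is orthogonal to $\ker B_\kappa$ by (5), so $v_n=\sum_mQ_{\kappa,m}v_n$. Put

$$a_{\kappa,j,m}=\sum_{n\in E_\kappa\cap I_j}|Q_{\kappa,m}v_n| .$$

We will find a function $\omega$ on $\mathbb Z$ such that

$$\sum_\kappa a_{\kappa,j,m}\le\omega(j-m)\,\varepsilon_j,\qquad\sum_{p\in\mathbb Z}\omega(p)\le c\log(2K)\log(2k).\tag{7}$$

Fix $j,m\ge0$ with $\varepsilon_j>0$, and let $p=j-m$.

**The case $p\le0$.** By (5), $|Q_{\kappa,m}v_n|\le2^{-m/2}r_n$ for $n\in E_\kappa$. In view of (6), we can take $\omega(p)=2^{p/2}$.

**The case $p>0$.** Call $n\in I_j$ *regular* if $r_n\le2^{p/4-j/2}\varepsilon_j$. At most $2^{j-p/2}$ indices of $I_j$ are not regular. By (6) and the Cauchy–Schwarz inequality, the corresponding steps have total length at most $2^{-p/4}\varepsilon_j$.

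Let $q=\lfloor p/(8\log_2(3k+1))\rfloor$. Lemma 2 partitions $I_j$ into at most $2^{p/8}$ intervals $J$ with $\sum_JD(J)\le\sqrt2\,\rho^q\varepsilon_j$.

Fix $J$ and $\kappa$ such that $E_\kappa\cap J$ contains a regular index. Let $s\le t$ be the first and last such indices, and write $Q=Q_{\kappa,m}$. By (4),

$$|Q(x_{s+1}-x_{t+1})|\le2^{(m+1)/2}(r_s+r_t)\le3\cdot2^{-p/4}\varepsilon_j .$$

The vector $x_{s+1}-x_{t+1}$ differs from $(t-s)v_J$ by at most $D(J)$. Hence

$$(t-s)|Qv_J|\le3\cdot2^{-p/4}\varepsilon_j+D(J).$$

Moreover, $|v_s|\le2^{-j/2}\varepsilon_j\le2^{-p/4}\varepsilon_j$. Therefore

$$\sum_{s\le n\le t}|Qv_n|\le|v_s|+(t-s)|Qv_J|+D(J)\le4\cdot2^{-p/4}\varepsilon_j+2D(J).$$

Summing over $J$ and $\kappa$, and adding the indices that are not regular, we get

$$\sum_\kappa a_{\kappa,j,m}\le K\big(5\cdot2^{-p/8}+3\rho^q\big)\varepsilon_j\le8K\rho^q\varepsilon_j .$$

Here we used $2^{-p/8}\le(3k+1)^{-q}\le\rho^q$. The same sum is at most $\varepsilon_j$ by (6), so we can take $\omega(p)=\min\{1,8K\rho^q\}$. Each value of $q$ arises from at most $c\log(2k)$ values of $p$, and $\sum_q\min\{1,8K\rho^q\}\le c\log(2K)$. This proves (7).

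Now write

$$\sum_{n\in E}v_n=\sum_{p\in\mathbb Z}\sum_\kappa\sum_jQ_{\kappa,j-p}\sum_{n\in E\cap E_\kappa\cap I_j}v_n .$$

For fixed $p$ and $\kappa$, the terms indexed by $j$ are mutually orthogonal. Hence

$$\Big|\sum_{n\in E}v_n\Big|\le\sum_p\sum_\kappa\Big(\sum_ja_{\kappa,j,j-p}^2\Big)^{1/2}\le\sqrt K\sum_p\omega(p)\Big(\sum_j\varepsilon_j^2\Big)^{1/2},$$

and the result follows from (7). $\square$

Different pieces may attract the iterates toward different points, so the sequence need not be Fejér monotone. The next lemma uses Lemma 3 to control the resulting error.

**Lemma 4.** *If the conditions*

- *H₁. $A$ is a polyhedron,*
- *H₂. for each recurrent $i$, the distance between $A$ and $C_i$ is attained,*
- *H₃. for each recurrent $i$, either $C_i$ is a polyhedron or $\sum_{n:\,i(n)=i}|v_n|<\infty$,*

*are satisfied, then the series $\sum v_n$ converges unconditionally. In particular, $(x_n)$ converges strongly.*

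**Proof.** After discarding finitely many iterates, we may assume that every $i(n)$ is recurrent. For each recurrent $i$, let $z_i$ minimize $f_i$ on $A$, and put $z_i'=P_{C_i}z_i$ and $g_i=z_i-z_i'$. Then $P_Az_i'=z_i$. With $i=i(n)$, define

$$\alpha_n=x_n-y_n-g_i,\qquad\beta_n=y_n-x_{n+1}+g_i,\qquad\ell_n=|x_n-z_i|^2-|x_{n+1}-z_i|^2 .$$

We have $v_n=\alpha_n+\beta_n$. Applying (2) to $C_i$ and then to $A$ gives

$$|\alpha_n|^2+|\beta_n|^2\le\ell_n .\tag{8}$$

Let $\Lambda_N=\sum_{n<N}\ell_n$.

*Step 1: the weighted sum of the steps.* Let $i=i(n)$. By (3), the convexity of $f_i$, and (1),

$$\begin{aligned}f_i(x_{n+1})-f_i(z_i)&\le\langle x_n-y_n,x_{n+1}-z_i\rangle+\tfrac12|v_n|^2\\&\le\langle v_n,x_{n+1}-z_i\rangle+\tfrac12|v_n|^2=\tfrac12\ell_n .\end{aligned}$$

Since $i$ is recurrent, $d_\infty=\lim d_n$ is at least $|g_i|$. Thus $d_{n+1}^2-d_\infty^2\le\ell_n$. Lemma 1(ii) now yields

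$$\sum_{n<N}(n+1)|v_n|^2=\sum_{m<N}\ \sum_{m\le n<N}|v_n|^2\le\sum_{m<N}(d_m^2-d_\infty^2)\le d_0^2+\Lambda_N .\tag{9}$$

*Step 2: verification of (4) and (5).* If $C_{i(n)}$ is a polyhedron, use Remark 1 to choose flats $F$ of $C_{i(n)}$ and $G$ of $A$ such that $y_n=P_Fx_n$ and $x_{n+1}=P_Gy_n$. Call $\kappa=(i(n),F,G)$ the *type* of $n$. There are finitely many types. Let $E_\kappa$ be the set of indices of type $\kappa$.

Fix $\kappa=(i,F,G)$. Let $\Pi_F$ and $\Pi_G$ be the orthogonal projections onto $(F-F)^\perp$ and $(G-G)^\perp$, and set $B_\kappa=\frac12(\Pi_F+\Pi_G)$. For $s,t\in E_\kappa$,

$$\Pi_G(x_{s+1}-x_{t+1})=0,\qquad\Pi_F(x_{s+1}-x_{t+1})=\Pi_F(\beta_t-\beta_s).$$

By (8), condition (4) holds as soon as $r_n\ge\sqrt{\ell_n}$.

For (5), note that $x_t-y_t\in\operatorname{ran}\Pi_F$ and $y_t-x_{t+1}\in\operatorname{ran}\Pi_G$. Let

$$\gamma^2=|g_i-\Pi_Fg_i|^2+|g_i-\Pi_Gg_i|^2 .$$

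If $\gamma=0$, then $\alpha_t\in\operatorname{ran}\Pi_F$ and $\beta_t\in\operatorname{ran}\Pi_G$, so

$$|\langle v_t,z\rangle|\le|\alpha_t|\,|\Pi_Fz|+|\beta_t|\,|\Pi_Gz|\le\sqrt{2\ell_t}\,|B_\kappa^{1/2}z| .$$

If $\gamma>0$, then (8) gives $\ell_t\ge\gamma^2$. Since $|y_t-x_{t+1}|\le|x_t-y_t|\le d_0$,

$$|\langle v_t,z\rangle|\le d_0\big(|\Pi_Fz|+|\Pi_Gz|\big)\le\frac{2d_0}\gamma\sqrt{\ell_t}\,|B_\kappa^{1/2}z| .$$

Hence (4) and (5) hold for all types with $r_n=R\sqrt{\ell_n}$, where $R$ does not depend on $n$.

*Step 3: conclusion.* Put $\sigma_{i,N}=\sum_{n<N,\ i(n)=i}v_n$. By Lemma 3, (9) and H₃, there is $M$ such that $|\sigma_{i,N}|\le M\sqrt{1+\Lambda_N}$ for all $i$ and $N$. Expanding $\ell_n$, we obtain

$$\Lambda_N=|x_0|^2-|x_N|^2-2\sum_i\langle z_i,\sigma_{i,N}\rangle\le|x_0|^2+2M\sqrt{1+\Lambda_N}\,\sum_i|z_i| .$$

Therefore $(\Lambda_N)$ is bounded. By (9), the series $\sum_n\big((n+1)|v_n|^2+r_n^2\big)$ converges.

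Apply Lemma 3 to the shifted sequence $(x_{n+n_0})_n$, and use H₃ for the pieces that are not polyhedra. The supremum of $|\sum_{n\in E}v_n|$ over finite sets $E\subset[n_0,\infty)$ then tends to zero as $n_0\to\infty$. This is the Cauchy criterion for unconditional convergence. $\square$

We can now prove the main result.

**Theorem 1.** *Let $A,C_1,\dots,C_k$ be polyhedra, and let $(x_n)$ be any sequence given by Definition 3. The following statements are equivalent.*

*(i) $(x_n)$ converges strongly.*

*(ii) $(x_n)$ is bounded.*

*(iii) For each recurrent $i$, the distance between $A$ and $C_i$ is attained.*

*When they hold, $\sum(x_n-x_{n+1})$ converges unconditionally, and the limit $x^*\in A$ of $(x_n)$ satisfies*

$$d(x^*,S)=d(x^*,C_i)=d(A,C_i)$$

*for each recurrent $i$. In particular, if every piece meets $A$, then $(x_n)$ converges strongly to a point of $A\cap S$.*

**Proof.** Clearly (i) implies (ii). Lemma 4 shows that (iii) implies (i), with unconditional convergence.

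Assume (ii), and let $i$ be recurrent. Since $\xi_n\to0$, Lemma 1(i) gives

$$f_i(x_{n+1})\to\inf_Af_i\qquad\text{as }n\to\infty\text{ with }i(n)=i .\tag{10}$$

The set $A$ is weakly closed and $f_i$ is weakly lower semicontinuous. Any weak cluster point of this subsequence therefore minimizes $f_i$ on $A$, which proves (iii).

The identities for $x^*$ follow from (10) and from $d(x_n,S)=d(x_n,C_{i(n)})$. $\square$

**Theorem 2.** *Let $A,C_1,\dots,C_k$ be closed linear subspaces. Then every sequence given by Definition 3 converges strongly to a point of $A\cap S$. Moreover, with an absolute constant $c$,*

$$|x_m-x_n|^2\le c\,k\log^4(2k)\,\big(|x_m|^2-|x_n|^2\big)\qquad(m\le n).\tag{11}$$

**Proof.** Convergence follows from Theorem 1. For (11), we may take $m=0$. In the proof of Lemma 4, take $z_i=g_i=0$ for every $i$, and discard no iterate. There are at most $k$ types, and Step 2 gives (4) and (5) with $r_n^2=2\ell_n$. By Lemma 1(ii) and (8),

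$$\sum_{n<N}(n+1)|v_n|^2\le\sum_{n<N}d_n^2\le\sum_{n<N}\ell_n=|x_0|^2-|x_N|^2 .$$

It remains to apply Lemma 3 with $E=[0,N)$. $\square$

The pieces considered in [4,5] can be included as well.

**Theorem 3.** *Let $A$ be a polyhedron. Assume that each of the closed convex sets $C_1,\dots,C_k$ is a polyhedron, is uniformly convex, or is boundedly compact. Then every bounded sequence given by Definition 3 converges strongly.*

**Proof.** Suppose first that $(x_n)$ has a strong cluster point $\bar x$. If $\bar x$ is not fixed by the nonexpansive map $T_i=P_AP_{C_i}$, then $|x-T_ix|$ is bounded away from zero near $\bar x$. Since $v_n\to0$, it follows that $T_{i(n)}\bar x=\bar x$ whenever $n$ is large and $x_n$ is close to $\bar x$. For such $n$ we have $|x_{n+1}-\bar x|\le|x_n-\bar x|$, and so $x_n\to\bar x$.

Suppose now that there is no strong cluster point. We will verify H₂ and H₃, so that Lemma 4 gives a contradiction. The proof of (10) and of H₂ in Theorem 1 used only convexity and boundedness.

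Let $i$ be recurrent, with $C_i$ not a polyhedron. Define $z_i,z_i',g_i$ as in Lemma 4, and consider only indices $n$ with $i(n)=i$. Put $w_n=P_{C_i}x_{n+1}$. By (10), $x_{n+1}-w_n$ is a minimizing sequence for the norm on the convex set $A-C_i$. It therefore converges strongly to $g_i$. Thus $(w_n)$ is bounded and has no strong cluster point. It follows that $C_i$ is not boundedly compact, so it is uniformly convex. Also $|w_n-z_i'|\ge\eta$ for some $\eta>0$ and all large $n$.

The ball of center $(w_n+z_i')/2$ and radius $b(\eta)$ lies in $C_i$. The point $(x_{n+1}+z_i)/2$ of $A$ differs from this center by $g_i+o(1)$. If $g_i\ne0$, this contradicts $|g_i|=d(A,C_i)$. Hence $g_i=0$, and $C_i$ contains a ball of some radius $\delta>0$ centered at a point $z\in A$.

By (1), we have $\langle x_n-y_n,y_n-z\rangle\ge\delta d_n$ and $\langle y_n-x_{n+1},y_n-z\rangle\ge0$. Adding these gives $\langle v_n,y_n-z\rangle\ge\delta d_n$. Since $(y_n)$ is bounded, $|v_n|\ge\delta'd_n$ for some $\delta'\in(0,1)$. By Lemma 1(ii), each use of the piece $C_i$ multiplies $d_n^2$ by at most $1-\delta'^2$. Since $(d_n)$ is nonincreasing and $|v_n|\le d_n$, we get $\sum_{i(n)=i}|v_n|<\infty$. This is H₃. $\square$

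## 4. Dependence on the Number of Pieces

Theorem 1 does not extend to arbitrary convex pieces, even for $k=1$, by [3]. Theorem 2 fails if the pieces are used in an arbitrary order, by [12] with $A=\mathcal H$. We now show that finiteness is needed too, and that (11) is optimal up to the logarithmic factor. As in [3], the divergent example makes the iterates follow a curve that tends weakly to zero.

**Theorem 4.** *(i) There are a closed linear hyperplane $A$ in a Hilbert space and a countable union $S$ of lines through the origin with the following properties. Every point has a projection onto $S$, and some sequence of alternating projections between $A$ and $S$ converges weakly but not strongly.*

*(ii) For every $k\ge2$, there are linear subspaces $A,C_1,\dots,C_k$ of a Euclidean space, a sequence given by Definition 3, and an index $N$ such that*

$$|x_0-x_N|^2>\frac k7\,\big(|x_0|^2-|x_N|^2\big).$$

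**Proof.** Let $u(t)\in L^2(\mathbb R)$ be the function $\tau\mapsto(2/\pi)^{1/4}e^{-(\tau-t)^2}$. These unit vectors are linearly independent, tend weakly to zero as $t\to\infty$, and satisfy

$$\langle u(s),u(t)\rangle=e^{-(s-t)^2/2}.$$

(i) Let $\mathcal H=L^2(\mathbb R)\oplus\mathbb R$ and $A=L^2(\mathbb R)\oplus\{0\}$. Put

$$h_n=\frac1{(n+2)\log(n+2)},\qquad t_n=\sum_{j<n}h_j,\qquad\gamma_n=\sum_{j>n}h_j^2 .$$

Then $t_n\to\infty$ and $\sum_n\gamma_n=\sum_jjh_j^2<\infty$. Let $S$ be the union of the lines spanned by the unit vectors

$$w_m=\Big(e^{-\gamma_m}u(t_{m+1}),\ \sqrt{1-e^{-2\gamma_m}}\Big),\qquad m\in\mathbb N .$$

Since $w_m$ tends weakly to zero, $\sup_m|\langle x,w_m\rangle|$ is attained for every $x$. Thus projections onto $S$ exist.

Let $x_0=(u(0),0)$, and suppose that $x_n=a_n(u(t_n),0)$ with $a_n>0$. Then $\langle x_n,w_m\rangle=a_ne^{-G(m)}$, where $G(m)=\gamma_m+\frac12(t_{m+1}-t_n)^2$. We have

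$$G(m+1)-G(m)=h_{m+1}\big(t_{m+1}-t_n-\tfrac12h_{m+1}\big).$$

This is negative for $m<n$ and positive for $m\ge n$. The unique nearest line is therefore $\mathbb Rw_n$, and

$$x_{n+1}=a_{n+1}(u(t_{n+1}),0),\qquad a_{n+1}=a_ne^{-2\gamma_n-h_n^2/2}.$$

Hence $x_n$ tends weakly to zero, while $|x_n|=a_n$ has a positive limit.

(ii) Let $u_j=u(j/k)$ for $0\le j\le k$, and let $L$ be the span of these vectors. Consecutive ones form an angle $\theta$ with $\cos\theta=e^{-1/(2k^2)}$, so $\theta\le1/k$. In the plane $V_j=\operatorname{span}(u_{j-1},u_j)$, choose an orthonormal basis $(p_j,w_j)$ in which $u_j$ and $u_{j-1}$ have polar angles $\theta$ and $2\theta$.

For $\lambda\in(0,1)$, let $\lambda_j=8^{-j}\lambda$. Define operators $0\le B_j\le\mathrm{Id}$ on $L$ by

$$q_j(x)=\langle B_jx,x\rangle=\lambda_j\langle w_j,x\rangle^2+d(x,V_j)^2 .$$

In $L\oplus L$, let $A=L\oplus\{0\}$, which we identify with $L$. Let $C_j$ be the range of the isometry $z\mapsto((\mathrm{Id}-B_j)^{1/2}z,B_j^{1/2}z)$. For $x\in A$,

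$$d(x,C_j)^2=q_j(x),\qquad P_AP_{C_j}x=x-B_jx .$$

Thus a step with piece $j$ projects $x$ onto $V_j$ and multiplies its $w_j$-coordinate by $1-\lambda_j$. We start at $x_0=u_0$. All asymptotic notation below refers to $\lambda\to0$ with $k$ fixed.

Consider an iterate in $V_j$ with polar angle between $\theta-o(1)$ and $2\theta+o(1)$, and let $x$ be the corresponding unit vector. Since $q_j(x)\le\lambda$, another piece $m$ can be selected only if $d(x,V_m)\le\sqrt\lambda$. By linear independence, either $m=j-1$ and $x=u_{j-1}+O(\sqrt\lambda)$, or $m=j+1$ and $x=u_j+O(\sqrt\lambda)$. The first case cannot occur, because there

$$q_{j-1}(x)\ge(8+o(1))\lambda_j\sin^2\theta,\qquad q_j(x)\le(4+o(1))\lambda_j\sin^2\theta .$$

As long as piece $j$ is used, the polar angle decreases toward zero by increments $O(\lambda)$. If $j<k$ and piece $j+1$ has not been selected earlier, we reach $x=u_j+O(\lambda)$, where

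$$q_{j+1}(x)\le\big(\tfrac12+o(1)\big)\lambda_j\sin^2\theta<q_j(x).$$

So piece $j+1$ is selected at some direction $u_j+O(\sqrt\lambda)$. The next iterate lies in $V_{j+1}$ and has polar angle $2\theta+o(1)$.

By induction, some iterate $x_N$ has direction $u_k+o(1)$. Piece $j$ preserves the $p_j$-coordinate, so each of the $k$ stages multiplies the norm by $\cos2\theta/\cos\theta+o(1)$. As $\cos2\theta\ge1-2/k^2$, we get

$$|x_0|^2-|x_N|^2\le\frac4k+o(1),\qquad|x_0-x_N|^2\ge1-\langle u_0,u_k\rangle^2-o(1)=1-\frac1e-o(1).$$

Since $1-1/e>4/7$, the assertion follows for small $\lambda$. $\square$

## 5. Applications

### 5.1. Parallel Projections onto Several Nonconvex Sets

Let $A$ be a polyhedron, and let each of $S_1,\dots,S_m$ be a finite union of polyhedra. Fix $\lambda\in(0,1]$ and positive weights $\alpha_j$ with sum one. Starting from $x_0\in A$, consider

$$x_{n+1}=P_A\Big(x_n+\lambda\sum_{j=1}^m\alpha_j(p_{j,n}-x_n)\Big),\tag{12}$$

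where $p_{j,n}$ is any projection of $x_n$ onto $S_j$. For $A=\mathcal H$, this is the parallel update of [5] with constant parameters and no extrapolation.

**Corollary 1.** *Every bounded sequence given by (12) converges strongly. Suppose that, for every choice of one piece from each $S_j$, the chosen pieces have a common point in $A$. Then every sequence given by (12) converges strongly to a point of $A\cap S_1\cap\dots\cap S_m$. This applies in particular when $A$ and all the pieces are closed linear subspaces.*

**Proof.** We use Pierra's product space [22]. Give $\mathcal H^{m+1}$ the scalar product with weights $1-\lambda,\lambda\alpha_1,\dots,\lambda\alpha_m$, omitting the first factor if $\lambda=1$. The set $\{(x,\dots,x):x\in A\}$ is a polyhedron. The set $\mathcal H\times S_1\times\dots\times S_m$ is a finite union of polyhedra, one for each choice of pieces. Alternating projections between these two sets give (12), so Theorem 1 applies. $\square$

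In contrast with [5], no condition is placed on how the common points vary along the iterations.

### 5.2. Signal Recovery under a Union of Subspaces Model

Let $T:\mathcal H\to\mathcal K$ be a linear operator between Hilbert spaces, scaled so that $\|T\|<1$, and let $y\in\mathcal K$ be the data. Let $S=C_1\cup\dots\cup C_k$ be a finite union of polyhedra. The projected Landweber method, studied for unions of subspaces in [9], takes $z_{n+1}$ to be a projection onto $S$ of

$$z_n-T^*(Tz_n-y).$$

**Corollary 2.** *The sequence $(z_n)$ converges strongly if and only if it is bounded. This happens exactly when $z\mapsto|Tz-y|$ has a minimizer on each piece that is selected infinitely often.*

**Proof.** Define $W:\mathcal H\oplus\mathcal K\to\mathcal K$ by $W(z,w)=Tz+(\mathrm{Id}-TT^*)^{1/2}w$, so that $WW^*=\mathrm{Id}$. The closed affine subspace $A=\{x:Wx=y\}$ satisfies

$$P_Ax=x-W^*(Wx-y),\qquad d((z,0),A)=|Tz-y| .$$

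Let $x_n=P_A(z_n,0)$. Its first component is $(\mathrm{Id}-T^*T)z_n+T^*y$. Hence $(z_{n+1},0)$ is a projection of $x_n$ onto $S\times\{0\}$, and $(x_n)$ is a sequence of alternating projections. Since $\mathrm{Id}-T^*T$ is invertible, $(z_n)$ is bounded, or converges, exactly when $(x_n)$ does. Theorem 1 completes the proof. $\square$

For example, in a continuous model of magnetic resonance imaging, $T$ is a multiple of the Fourier transform restricted to a bounded set of frequencies. Let $S$ consist of the images supported in at most $s$ of finitely many prescribed bounded open regions. Each piece is an infinite-dimensional subspace on which $T$ is compact, so the bi-Lipschitz condition of [9] fails. Corollary 2 shows that every bounded run nevertheless converges in $L^2$. It does not assert that the limit is the true image.

## 6. Conclusions and Future Work

Von Neumann's strong convergence theorem remains valid when one of the two subspaces is replaced by a finite union of closed subspaces. For a polyhedron and a finite union of polyhedra, boundedness is equivalent to strong convergence. The reason is that the nearest piece rule keeps the trajectory close to a polygonal line, which rules out the divergence that is possible in a general order.

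Several questions remain open. When two or more sets are nonconvex, we have treated only the parallel method (12). We do not know whether alternating or cyclic projections between several finite unions of subspaces always converge strongly. The variable weights and extrapolated steps of [5] are not covered either. Finally, sets of operators of bounded rank are infinite unions of subspaces. By Theorem 4(i), a strong convergence theorem for them would have to use more than their expansion into subspaces.

## References

1. von Neumann, J. *Functional Operators, Vol. II: The Geometry of Orthogonal Spaces*; Princeton University Press: Princeton, NJ, USA, 1950.
2. Bauschke, H.H.; Borwein, J.M. Dykstra's alternating projection algorithm for two sets. *J. Approx. Theory* **1994**, *79*, 418–443.
3. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
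4. Chrétien, S.; Bondon, P. Cyclic projection methods on a class of nonconvex sets. *Numer. Funct. Anal. Optim.* **1996**, *17*, 37–56.
5. Chrétien, S.; Bondon, P. Projection methods for uniformly convex expandable sets. *Mathematics* **2020**, *8*, 1108.
6. Noll, D.; Rondepierre, A. On local convergence of the method of alternating projections. *Found. Comput. Math.* **2016**, *16*, 425–455.
7. Tam, M.K. Algorithms based on unions of nonexpansive maps. *Optim. Lett.* **2018**, *12*, 1019–1027.
8. Dao, M.N.; Tam, M.K. Union averaged operators with applications to proximal algorithms for min-convex functions. *J. Optim. Theory Appl.* **2019**, *181*, 61–94.
9. Blumensath, T. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory* **2011**, *57*, 4660–4671.
10. Amemiya, I.; Ando, T. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* **1965**, *26*, 239–244.
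11. Paszkiewicz, A. The Amemiya–Ando conjecture falls. *arXiv* **2012**, arXiv:1203.3354.
12. Kopecká, E.; Müller, V. A product of three projections. *Studia Math.* **2014**, *223*, 175–186.
13. Sakai, M. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.* **1995**, *59*, 109–120.
14. Jones, L.K. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* **1987**, *15*, 880–882.
15. Borodin, P.A.; Kopecká, E. Alternating projections, remotest projections, and greedy approximation. *J. Approx. Theory* **2020**, *260*, 105486.
16. Bauschke, H.H. A norm convergence result on random products of relaxed projections in Hilbert space. *Trans. Amer. Math. Soc.* **1995**, *347*, 1365–1373.
17. Bauschke, H.H.; Tung, T.T. The Güntürk–Thao theorem revisited: Polyhedral cones and limiting examples. *arXiv* **2026**, arXiv:2601.07002.
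18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
19. Badea, C.; Seifert, D. Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory* **2016**, *205*, 133–148.
20. Teboulle, M.; Vaisbourd, Y. An elementary approach to tight worst case complexity analysis of gradient based methods. *Math. Program.* **2023**, *201*, 63–96.
21. Ambrosio, L.; Gigli, N.; Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*; Birkhäuser: Basel, Switzerland, 2005.
22. Pierra, G. Decomposition through formalization in a product space. *Math. Program.* **1984**, *28*, 96–115.
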